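# On the Price of Least Squares under Symmetric Constraints: Norm and Dimensionality Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a Gaussian mean in $\mathbb R^d$ is known to lie on an orbit of a compact group of orthogonal maps. When the orbit is a sphere, constrained least squares has at most twice the minimax risk. How much can it lose on other orbits? We show that with $n$ samples, noise covariance $\sigma^2I$ and norm $B$, the worst-case ratio is of order $\sqrt{k/\log k}$, where $k=2+\min\{nB^2/\sigma^2,d\}$. The lower bound comes from a binary linear code, and the matching upper bound holds for every orbit. It follows that for binary linear codes of length $d$ on the Gaussian channel, the worst-case ratio between the maximum likelihood and optimal bit error rates is of order $\sqrt{d/\log d}$.

## 1. Introduction

A learning curve describes both a problem and an estimator. Liang & Srebro (2010) computed the high-dimensional learning curve of least squares for a Gaussian mean of known norm $B$. They found an excess risk of about $2B^2$ with few samples and about $d\sigma^2/n$ with many. In their problem, no other estimator improves the expected excess risk by more than a factor of two. It is tempting to credit this to symmetry: all points of a sphere look alike, so least squares has no part of the constraint set to favor. Is symmetry enough to make least squares nearly optimal?

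In this paper, we answer this question for constraint sets that are orbits of compact orthogonal groups (Section 2). Examples include matrices with known singular values, vectors known up to a permutation, and binary linear codes. We construct an orbit on which least squares loses a factor of order $\sqrt{k/\log k}$ at every value of the mean, where $k=2+\min\{nB^2/\sigma^2,d\}$ (Section 3). We then prove that no orbit is worse, up to a universal constant (Section 4). The room for improvement thus has two regimes of its own, one governed by the norm and one by the dimensionality.

**Notation** Norms are Euclidean and logarithms are natural. The symbols $O$, $\Omega$ and $\Theta$ hide universal constants. We write $I(\cdot\,;\cdot)$ for mutual information, $h$ for differential entropy, and $Q$ for the standard Gaussian upper tail.

## 2. Mean Estimation on an Orbit

### 2.1. Setup

**Definition 1** (Orbit Constraint). *An orbit of norm $B$ in $\mathbb R^d$ is a set $K=\{g\mu_0:g\in G\}$ with at least two points, where $G$ is a closed subgroup of the orthogonal group and $\|\mu_0\|=B$.*

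We observe independent points $X^{(1)},\dots,X^{(n)}\sim\mathcal N(\mu^*,\sigma^2I)$, where $K$ is known and $\mu^*\in K$. The least squares estimator, which is also the maximum likelihood estimator, is

$$\hat\mu_n\stackrel{\rm def}{=}\operatorname*{argmin}_{\mu\in K}\sum_{i=1}^n\|X^{(i)}-\mu\|^2 .$$

We compare its expected excess risk with the minimax risk over all $\mathbb R^d$-valued estimators based on the same $n$ points:

$$E_n(K)\stackrel{\rm def}{=}\mathbb E\|\hat\mu_n-\mu^*\|^2,\qquad R_n(K)\stackrel{\rm def}{=}\inf_{\tilde\mu}\sup_{\mu^*\in K}\mathbb E\|\tilde\mu-\mu^*\|^2 .$$

The minimizer is almost surely unique, because the support function of $K$ is differentiable almost everywhere. It is therefore equivariant, and $E_n(K)$ does not depend on $\mu^*$.

### 2.2. Preliminary Analysis

The sample mean is sufficient. After rescaling by $\sqrt n/\sigma$, we observe $X=\theta+Z$, where $Z\sim\mathcal N(0,I)$ and $\theta$ lies on an orbit, still called $K$, of squared norm $b$. Here and below,

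$$b\stackrel{\rm def}{=}\frac{nB^2}{\sigma^2},\qquad k\stackrel{\rm def}{=}2+\min\{b,d\},\qquad \mathcal E\stackrel{\rm def}{=}\frac{nE_n}{\sigma^2},\qquad M\stackrel{\rm def}{=}\frac{nR_n}{\sigma^2}.$$

The least squares estimate $\hat\theta$ maximizes $\langle X,x\rangle$ over $x\in K$.

Let $\nu$ be the invariant probability measure on $K$. Under the prior $\nu$, the posterior mean is equivariant. It is a Bayes rule with constant risk, so it is minimax and its risk is $M$. A draw from the posterior has risk $2M$.

**The Sphere** On a sphere, the posterior mean is a positive multiple of $X$. Hence $\hat\theta$ minimizes the posterior expected loss over $K$. In particular it does as well as a posterior draw, which gives $\mathcal E\le2M$.

**Tools** For $\theta\sim\nu$ and $s>0$, put

$$X_s=\sqrt s\,\theta+Z,\qquad M(s)=\mathbb E\|\theta-\mathbb E[\theta\mid X_s]\|^2,\qquad I(s)=I(\theta;X_s).$$

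The function $M(s)$ is nonincreasing, $M(1)=M$, and $I'(s)=M(s)/2$ (Guo et al., 2005). For $a=1-\epsilon\in[\frac12,1)$, it follows that

$$J\stackrel{\rm def}{=}I(1)-I(a^2)\le\epsilon M(a^2).\tag{1}$$

We also use four standard facts about the law $\gamma$ of $Z$.

- *Transport* (Talagrand, 1996). A vector $\xi$ with law $P$ can be coupled with $Z'\sim\gamma$ so that $\mathbb E\|\xi-Z'\|^2\le2\,\mathrm{KL}(P\|\gamma)$.
- *Log-Sobolev* (Gross, 1975). For Lipschitz $f$, we have $\mathbb E[f^2\log(f^2/\mathbb Ef^2)]\le2\,\mathbb E\|\nabla f\|^2$.
- *Concentration.* If $f$ is $\lambda$-Lipschitz, then $P(f(Z)-\mathbb Ef(Z)\ge t)\le e^{-t^2/(2\lambda^2)}$ for $t\geq 0$.
- *Chi-squared tail* (Laurent & Massart, 2000). For $T>0$, we have $P(\|Z\|^2>d+2\sqrt{dT}+2T)\le e^{-T}$.

### 2.3. Worst-Case Regimes

The following is our main result.

**Theorem 1** (Price of Least Squares). *For all integers $n,d\ge1$ and all $B,\sigma>0$,*

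$$\sup_K\frac{E_n(K)}{R_n(K)}=\Theta\left(\sqrt{\frac{k}{\log k}}\right),$$

*where $K$ ranges over the orbits of norm $B$ in $\mathbb R^d$.*

For large $k$, the formula has two regimes.

- **Norm Regime** ($B^2\le d\sigma^2/n$): The worst ratio is $B\sqrt n/\sigma$, up to the logarithmic factor. Further dimensions do not increase its order.
- **Dimensionality Regime** ($d\sigma^2/n\le B^2$): The worst ratio is of order $\sqrt{d/\log d}$, whatever the norm.

The crossover occurs where the learning curve of Liang & Srebro changes regime.

The theorem also applies to decoding. A binary linear code is a subgroup of $\{\pm1\}^d$, and so is an orbit of a group of sign changes. Suppose a uniformly random codeword is observed in $\mathcal N(0,\sigma^2I)$ noise. Let $P_{\rm ML}$ be the expected fraction of wrong coordinates in the maximum likelihood codeword. Let $P_{\rm bit}$ be the same quantity for the optimal decoder, which outputs the more probable value of each coordinate.

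**Corollary 1** (Bit Error Rates). *Let $d\ge2$. For every binary linear code of length $d$ with at least two codewords and every $\sigma>0$, we have $P_{\rm ML}/P_{\rm bit}=O(\sqrt{d/\log d})$. For $\sigma=1$, some such code has $P_{\rm ML}/P_{\rm bit}=\Omega(\sqrt{d/\log d})$.*

Both statements are proved at the end of Section 4.

## 3. A Hard Orbit

We now construct an orbit with a large part that is barely recoverable and a small nuisance part. Least squares fits the nuisance part, whereas the Bayes rule averages over it. Fitting discards a little information, and this is enough to lose the large part.

### 3.1. Setup

Let $\mathcal C\subseteq\{\pm1\}^m$ be a linear code and let $q\le m$. Define

$$K_0\stackrel{\rm def}{=}\big\{(c,\ u,\ (u_ic_i)_{i\le q}):c\in\mathcal C,\ u\in\{\pm1\}^q\big\}.\tag{2}$$

This is a linear code of length $m+2q$. Write the three parts of the observation as $(x,y,z)$. Let $O_i=(x_i,y_i,z_i)$ for $i\le q$, and $O_i=x_i$ for $i>q$.

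When $u$ is uniform, the $O_i$ are outputs of independent channels with inputs $c_i$. These channels are symmetric: negating $c_i$ has the same effect as negating $x_i$ and, if present, $z_i$.

### 3.2. Preliminary Analysis

Least squares chooses $c$ to maximize $\sum_{i\le m}c_ix_i+\sum_{i\le q}|y_i+c_iz_i|$. Up to terms that do not involve $c$, this equals $\sum_ic_iW_i$, where

$$W_i=x_i+\tfrac12\big(|y_i+z_i|-|y_i-z_i|\big)\quad(i\le q),\qquad W_i=x_i\quad(i>q).$$

Thus the least squares codeword $\hat c$ is a function of $W$. In contrast, the log-likelihood ratio of $c_i=1$ against $c_i=-1$ is

$$\Lambda_i=2x_i+\log\frac{\cosh(y_i+z_i)}{\cosh(y_i-z_i)}\quad(i\le q),\qquad\Lambda_i=2x_i\quad(i>q).$$

Consider the first channel with a uniform input. On the region $0<y_1<z_1$ we have $W_1=x_1+y_1$, while

$$\frac{\partial\Lambda_1}{\partial z_1}=\tanh(z_1+y_1)-\tanh(z_1-y_1)>0.$$

Since $(W_1,y_1,z_1)$ has a positive density, $\Lambda_1$ is not almost surely a function of $W_1$. Therefore

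$$\Delta\stackrel{\rm def}{=}I(c_1;O_1)-I(c_1;W_1)>0.\tag{3}$$

The number $\Delta$ is a universal constant.

### 3.3. The Risk Gap

**Proposition 1** (Lower Bound). *If $k$ exceeds a universal constant, there is a finite orbit of squared norm $b$ in $\mathbb R^d$ with*

$$\mathcal E\ge k/25\qquad\text{and}\qquad M=O(\sqrt{k\log k}).$$

*If $b=d$, the orbit can be taken to be a binary linear code.*

To interpret this, take the scaling of Liang & Srebro, in which $B_n^2\to\tilde B^2$, $d_n\sigma_n^2/n\to\tilde d$ and $\sigma_n^2\to\tilde\sigma^2$, with positive finite limits. The proposition gives orbits along which $R_n\to0$, while $\liminf E_n\ge\min\{\tilde B^2,\tilde d\}/25$. Least squares has the same order of risk as on the sphere, but now asymptotically all of that risk can be avoided.

The proof places the size of $\mathcal C$ halfway between what can be decoded from $O$ and what can be decoded from $W$.

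*Proof of Proposition 1.* Set

$$m=\lfloor(k-3)/2\rfloor,\qquad q=\big\lceil16\sqrt{m\log m}/\Delta\big\rceil .$$

Let $\mathcal I=\sum_iI(c_i;O_i)$, computed with uniform inputs. The terms with $i>q$ all equal a positive constant that is at most $\frac12\log2$, the capacity of the Gaussian channel with unit power. The other terms are at most $\log2$. So for large $m$, the integer

$$j=\big\lfloor(\mathcal I-q\Delta/2)/\log2\big\rfloor$$

satisfies $1\le j\le0.6m$. Draw a uniformly random linear map $\mathbb F_2^j\to\mathbb F_2^m$, and let $\mathcal C$ be its image, written with signs. The codeword of each nonzero message is uniform on $\{\pm1\}^m$.

*Step 1: A good estimator exists.* Let $p_i(\cdot\mid c_i)$ be the density of $O_i$ with $u_i$ averaged out, and let $\bar p_i$ be its average over $c_i$. Put

$$\iota(c)=\sum_i\log\frac{p_i(O_i\mid c_i)}{\bar p_i(O_i)},$$

and let $\tilde c$ maximize $\iota$ over $\mathcal C$.

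Suppose that $\theta$ is the all-ones vector. Then

$$\iota(\mathbf 1)=\sum_i\big[\log2-\log(1+e^{-\Lambda_i})\big].$$

Each $\Lambda_i$ is unchanged when $(y_i,z_i)$ is negated, so fixing $u$ does not affect its law. By channel symmetry, $\mathbb E\,\iota(\mathbf 1)=\mathcal I$. The $\Lambda_i$ depend on disjoint coordinates and satisfy $\|\nabla\Lambda_i\|^2\le8$. Hence $\iota(\mathbf 1)$ is $\sqrt{8m}$-Lipschitz in the noise, and

$$P\big(\iota(\mathbf 1)\le\mathcal I-q\Delta/4\big)\le e^{-q^2\Delta^2/(256m)}\le1/m .$$

A uniform word $c$ independent of the data has $\mathbb Ee^{\iota(c)}=1$. By Markov's inequality and a union bound, the probability that some nonzero message has $\iota\ge\mathcal I-q\Delta/4$ is at most

$$2^je^{-\mathcal I+q\Delta/4}\le e^{-q\Delta/4}\le1/m.$$

Counting ties as errors, the error probability averaged over the linear map is at most $2/m$. So it is at most $4/m$ for at least half of the maps.

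For large $m$, the number of binary words of weight at most $m/20$ is at most $2^{0.3m}$. The probability that some nonzero message has such a codeword is therefore at most $2^{j-0.7m}\le2^{-0.1m}$.

We can thus fix a code with $2^j$ words, minimum Hamming distance above $m/20$, and error probability at most $4/m$. Multiplying the data coordinatewise by an element of $K_0$ permutes the likelihoods, so the error bound holds at every $\theta\in K_0$. The estimator $(\tilde c,0,0)$ then gives

$$M\le4m\cdot\frac4m+2q=O(\sqrt{k\log k}).$$

*Step 2: Least squares fails.* Let $\theta$ be uniform on $K_0$. Define $\iota'(c)$ like $\iota(c)$, using the channels $c_i\mapsto W_i$, which are also symmetric.

Given the true codeword $c$, the quantity $\iota'(c)$ is a sum of independent terms. Its mean is $\mathcal I-q\Delta$ by (3). Up to the constant $\log2$, each term is the log posterior probability of a uniform input bit. Since $p\log^2p\le4/e^2$ on $[0,1]$, each term has variance at most $8/e^2<2$.

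Let $\tau=\mathcal I-3q\Delta/4$. Chebyshev's inequality gives

$$P(\iota'(c)>\tau)\le\frac{32m}{q^2\Delta^2}\le\frac1{8\log m}.$$

On the event $\iota'(c)\le\tau$, the density of $W$ given $c$ is at most $e^\tau$ times a fixed probability density. The decision regions of $\hat c$ are disjoint sets of values of $W$. Summing over the $2^j$ codewords,

$$P(\hat c=c,\ \iota'(c)\le\tau)\le2^{-j}e^\tau\le2e^{-q\Delta/4}.$$

So $P(\hat c\ne c)\ge\frac12$ for large $m$. Each error costs at least $4m/20$, and hence $\mathcal E\ge m/10\ge k/25$.

*Step 3: Padding.* For large $k$, the length $N=m+2q$ is at most $\min\{b,d\}-1$. Append $d-N$ coordinates, all fixed at $\sqrt{(b-N)/(d-N)}$. This gives the required norm and dimensionality and changes neither risk. If $b=d$, the new coordinates equal one, and the result is a linear code. □

## 4. A Matching Upper Bound

We now fix an arbitrary orbit. The argument shows that large least squares errors would force $M(s)$ to rise sharply as $s$ drops below one. We begin by limiting that rise, which is the only place where the norm and the dimensionality enter.

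### 4.1. Changing the Noise Level

**Lemma 1.** *For $a=1-\epsilon\in[\frac12,1)$ and $T>0$,*

$$M(a^2)\le\exp\big(9\epsilon^2k+6\epsilon\sqrt{kT}+6\epsilon T\big)M+16ke^{-T/2}.$$

*Proof.* Let $f$ be the posterior mean rule at $s=1$, and fix $\theta$. We use $f$ to build an estimator for $s=a^2$.

Suppose $b\le d$, and apply $f$ to $a\theta+Z$. At this point, the log density ratio of $\mathcal N(a\theta,I)$ to $\mathcal N(\theta,I)$ is $-\epsilon\langle Z,\theta\rangle+\epsilon^2b/2$. It is at most $\epsilon\sqrt{2bT}+\epsilon^2b/2$ outside an event of probability at most $e^{-T}$. The loss never exceeds $4b$, so a change of measure proves the claim.

Suppose $d<b$. Put $x=\theta+Z/a$, $\eta=a^{-2}-1\le6\epsilon$, and $\rho^2=d+2\sqrt{dT}+2T$. Estimate $\theta$ by projecting $f(x)$ onto the ball of radius $2\rho$ around $x$.

If $\|Z\|\le\rho$, the ball contains $\theta$, so projecting does not increase the loss. On this event, the log density ratio of $\mathcal N(\theta,a^{-2}I)$ to $\mathcal N(\theta,I)$ is

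$$-\frac d2\log(1+\eta)+\frac\eta2\|Z\|^2\le\frac{d\eta^2}4+\eta\sqrt{dT}+\eta T.$$

This gives the first term. If $\|Z\|>\rho$, the loss is at most $16\|Z\|^2$. By Cauchy–Schwarz, that event contributes at most $16\sqrt{d^2+2d}\,e^{-T/2}\le16ke^{-T/2}$. □

### 4.2. A Transport Bound

**Proposition 2.** *For every orbit and $a=1-\epsilon\in[\frac12,1)$,*

$$\mathcal E\le\frac{2M}{\epsilon}+4M(a^2).$$

Only $M$ is divided by $\epsilon$. We can therefore let $M(a^2)$ exceed $M$ by a power of $k$, which is what produces the correct logarithm in Theorem 1.

*Proof.* Let $\theta\sim\nu$. By equivariance, $\hat\theta\sim\nu$ as well. Let $Y$ be $\hat\theta$ plus independent standard Gaussian noise, and let $\bar\theta=\mathbb E[\hat\theta\mid Y]$. Then

$$\mathbb E\|\hat\theta-\bar\theta\|^2=M,\qquad\mathbb E\|\bar\theta\|^2=\mathbb E\langle\bar\theta,\hat\theta\rangle=b-M,\qquad\mathbb E\langle\theta,\hat\theta\rangle=b-\mathcal E/2.\tag{4}$$

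*Step 1: A coupling.* Let $U=a\theta+Z$, with the same $Z$ that defines $\hat\theta$, and let $\xi=U-a\bar\theta$. We have $h(U)=h(Z)+I(a^2)$. Data processing gives $I(U;Y)\le I(\hat\theta;Y)=I(1)$. Hence $h(\xi\mid Y)\ge h(Z)-J$, and

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\xi\mid Y)\,\big\|\,\gamma\big)\le\tfrac12(\mathbb E\|\xi\|^2-d)+J.$$

Expanding $\mathbb E\|\xi+a\bar\theta\|^2=a^2b+d$ shows that $\mathbb E\|\xi\|^2-d=a^2M-2a\,\mathbb E\langle\xi,\bar\theta\rangle$. Now apply the transport inequality conditionally on $Y$. It yields a standard Gaussian $Z'$, independent of $Y$, with

$$\mathbb E\|\xi-Z'\|^2\le a^2M-2a\,\mathbb E\langle\xi,\bar\theta\rangle+2J.$$

Since $\mathbb E\langle Z',\bar\theta\rangle=0$, we obtain

$$\begin{aligned}\mathbb E\langle\xi-Z',\hat\theta\rangle&=\mathbb E\langle\xi,\bar\theta\rangle+\mathbb E\langle\xi-Z',\hat\theta-\bar\theta\rangle\\&\le\mathbb E\langle\xi,\bar\theta\rangle+\frac1{2a}\mathbb E\|\xi-Z'\|^2+\frac a2M\ \le\ aM+\frac Ja .\end{aligned}\tag{5}$$

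*Step 2: Optimality of least squares.* Draw $\theta'$ from the conditional law of $\hat\theta$ given $Y$, conditionally independently of everything else. Then $\theta'\sim\nu$ is independent of $Z'$, so $\theta'+Z'$ has the law of $\theta+Z$. Therefore

$$\mathbb E\langle\theta'+Z',\hat\theta\rangle\le\mathbb E\max_{x\in K}\langle\theta'+Z',x\rangle=\mathbb E\langle\theta+Z,\hat\theta\rangle .$$

Since $\mathbb E\langle\theta',\hat\theta\rangle=\mathbb E\langle\bar\theta,\hat\theta\rangle$, equation (4) turns this into

$$\mathcal E/2-M\le\mathbb E\langle Z-Z',\hat\theta\rangle.$$

Substituting $Z=\xi+a(\bar\theta-\theta)$ and using (4) and (5),

$$(1-a)(\mathcal E/2-M)\le aM+J/a .$$

Thus $\epsilon\mathcal E\le2M+2J/a$, and (1) completes the proof. □

### 4.3. Very Small Minimax Risk

When $M$ is smaller than a fixed negative power of $k$, Lemma 1 forces a value of $\epsilon$ that is too small for Proposition 2. In that range, however, the orbit splits into tiny, well-separated clusters, and a different argument applies.

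**Proposition 3.** *There is a universal constant $A\ge2$ such that every orbit with $M<k^{-A}$ satisfies*

$$\mathcal E=O\left(M\sqrt{1+\frac{k}{\log(1/M)}}\right).$$

*Proof.* Put

$$L=\log(1/M),\qquad\delta=4\sqrt M,\qquad\epsilon=\frac1{\sqrt{L(k+L)}},\qquad a=1-\epsilon .$$

We have $L>A\log2$ and $k<e^{L/A}$. By taking $A$ large, we may assume that $L$ exceeds any given constant and that

$$\epsilon^2\ge3\cdot2^{17}M.\tag{6}$$

In particular, $\delta\le\epsilon/64$. Lemma 1 with $T=4L$ gives $M(a^2)=O(M)$.

*Step 1: Clusters.* Suppose two points of $K$ are at distance $r$. Any test between them has average error probability at least $Q(r/2)$, so $M\ge\frac{r^2}4Q(r/2)$. If $r\le1$, this gives $r\le\delta$. If $1<r\le\sqrt L$, it gives $e^{-L}\ge\frac14Q(\sqrt L/2)$, which is false for large $L$.

Every distance is therefore at most $\delta$ or greater than $\sqrt L$. So $K$ splits into finitely many compact clusters of diameter at most $\delta$, separated by more than $\sqrt L$. The group permutes the clusters transitively, and they have equal prior mass.

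Let $S^*$ be the cluster of $\theta$, and let $F_s$ be the negative logarithm of its posterior mass given $X_s$. By symmetry, the law of $F_s$ is the same for every $\theta$. A posterior draw has risk $2M$, so

$$\mathbb E[1-e^{-F_1}]\le2M/L.\tag{7}$$

*Step 2: The cluster has small conditional entropy.* From (7) we get $\mathbb E\min\{F_1,1\}\le4M/L$, and hence $p\stackrel{\rm def}{=}P(F_1>1)\le4M/L\le e^{-L}$.

For fixed $\theta$, the gradient of $F_1$ in $Z$ is $\mathbb E[\theta\mid X]-\mathbb E[\theta\mid X,S^*]$. Its mean squared norm does not depend on $\theta$, and is at most $M$ by the tower property. Let $f=(F_1-1)_+$. Jensen's inequality on the event $\{f>0\}$, followed by the log-Sobolev inequality, gives

$$L\,\mathbb Ef^2\le\mathbb E[f^2\log(f^2/\mathbb Ef^2)]\le2M.$$

Thus $\mathbb Ef\le\sqrt{p\,\mathbb Ef^2}\le3M/L$, a bound that is trivial if $p=0$. We conclude that $\mathbb EF_1\le7M/L$.

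The quantity $\mathbb EF_s$ is the conditional entropy of $S^*$ given $X_s$. Also $I(S^*;X_s)=I(s)-I(\theta;X_s\mid S^*)$, and the last mutual information is nondecreasing in $s$. Together with (1), these facts yield

$$\mathbb EF_{a^2}\le\mathbb EF_1+J\le7M/L+O(\epsilon M).\tag{8}$$

*Step 3: Counting clusters.* From now on, fix $\theta$. For each cluster $S$, choose $g_S\in G$ with $g_SS^*=S$, using the identity for $S^*$. Put $x_S=g_S\theta$ and $r_S=\|x_S-\theta\|$.

Let $D_S$ be the set of observations $X$ for which $S$ has posterior mass above $\frac12$. These sets are disjoint, and $P_{x_S}(D_S)\ge\frac12$ by (7). By Cauchy–Schwarz, $P_{x_S}(D_S)^2\le e^{r_S^2}P_\theta(D_S)$. Hence

$$\sum_Se^{-r_S^2}\le4.\tag{9}$$

*Step 4: A least squares error makes $F_{a^2}$ large.* Let $\nu_S$ be $\nu$ conditioned on $S$, and define

$$\alpha_S=\max_{x\in S}\langle Z,x-x_S\rangle,\qquad\beta_S=\log\int e^{a\langle Z,x-x_S\rangle}\,d\nu_S(x),\qquad\phi_S=\beta_S-a\alpha_S.$$

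Each $\phi_S$ is $2\delta$-Lipschitz in $Z$. They all have the same mean, because $\phi_S(Z)=\phi_{S^*}(g_S^{-1}Z)$.

For $S\ne S^*$, let $\mathcal B_S$ be the event that $\phi_{S^*}-\phi_S>\epsilon r_S^2/16$. Concentration and (6) give

$$P(\mathcal B_S)\le\exp\left(-\frac{\epsilon^2r_S^4}{2^{17}M}\right)\le e^{-3r_S^2}.$$

Since $r_S^2>L$, it follows from (9) that

$$\sum_{S\ne S^*}r_S^2\,P(\mathcal B_S)\le e^{-L}\sum_Se^{-r_S^2}\le4M.\tag{10}$$

For $t\in\{a,1\}$, the log-likelihood ratio of $x$ against $\theta$ given $X_{t^2}$ is

$$\ell_t(x)=t\langle Z,x-\theta\rangle-\tfrac{t^2}2\|x-\theta\|^2.$$

For $x\in S$, expanding the square gives

$$\big|\ell_t(x)-\ell_t(x_S)-t\langle Z,x-x_S\rangle\big|\le\delta r_S+\delta^2/2.\tag{11}$$

Suppose that $\hat\theta\in S\ne S^*$. Then $\max_S\ell_1\ge\max_{S^*}\ell_1$, so (11) implies

$$\ell_1(x_S)+\alpha_S-\alpha_{S^*}\ge-2\delta r_S.$$

Moreover, $F_{a^2}$ is at least the log ratio of the posterior masses of $S$ and $S^*$. Their prior masses are equal, so (11) also implies

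$$F_{a^2}\ge\ell_a(x_S)+\beta_S-\beta_{S^*}-2\delta r_S.$$

Finally, $\ell_a(x_S)=a\ell_1(x_S)+a\epsilon r_S^2/2$. Combining these three relations, we find that outside $\mathcal B_S$,

$$F_{a^2}\ge\frac{\epsilon r_S^2}4+\phi_S-\phi_{S^*}-4\delta r_S\ge\frac{\epsilon r_S^2}8 .$$

If $\hat\theta\in S$, then $\|\hat\theta-\theta\|^2\le2\delta^2+2r_S^2$. By (8) and (10), therefore,

$$\mathcal E\le2\delta^2+\frac{16}\epsilon\,\mathbb EF_{a^2}+8M=O\left(M+\frac M{\epsilon L}\right).$$

Since $1/(\epsilon L)=\sqrt{1+k/L}$, this is the claim. □

### 4.4. Combining the Bounds

*Proof of Theorem 1.* For large $k$, the lower bound follows from Proposition 1. For bounded $k$, it follows from $\mathcal E\ge M$.

For the upper bound, Proposition 3 covers the case $M<k^{-A}$. Otherwise, take

$$T=2(A+1)\log k,\qquad\epsilon=c_0\sqrt{(\log k)/k}.$$

For a small enough universal constant $c_0$, we have $\epsilon\le\frac12$ and the exponent in Lemma 1 is at most $\frac14\log k$. Thus $M(a^2)\le(k^{1/4}+16)M$. Proposition 2 now gives

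$$\frac{\mathcal E}M\le\frac2{c_0}\sqrt{\frac k{\log k}}+4k^{1/4}+64=O\left(\sqrt{\frac k{\log k}}\right).\qquad\square$$

*Proof of Corollary 1.* Here $n=1$ and $E_1=4dP_{\rm ML}$. Let $p_i$ be the posterior probability that coordinate $i$ equals one. Then

$$R_1=4\sum_i\mathbb E[p_i(1-p_i)],\qquad dP_{\rm bit}=\sum_i\mathbb E\min\{p_i,1-p_i\}.$$

So $2dP_{\rm bit}\le R_1\le4dP_{\rm bit}$, and $P_{\rm ML}/P_{\rm bit}$ is within a factor of two of $E_1/R_1$. The upper bound follows from Theorem 1. For $\sigma=1$ we have $b=d$, so the lower bound follows from Proposition 1 for large $d$, and from $P_{\rm ML}\ge P_{\rm bit}$ otherwise. □

## 5. Discussion

Least squares has long been known to miss the minimax rate on some constraint sets (Birgé & Massart, 1993), including convex ones (Chatterjee, 2014). On a convex set, however, the failure cannot be uniform. Chatterjee proved that no estimator beats least squares by more than a universal factor at every parameter value, and Kur et al. (2023) traced the suboptimality to bias. Proposition 1 shows that symmetry cannot replace convexity in Chatterjee's theorem: on our orbit, least squares loses an unbounded factor at every point.

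Positive results for symmetric problems have often concerned particular models, such as tensor PCA (Jagannath et al., 2020) and its sparse version (Corinzia et al., 2021). The closest general comparisons that we know integrate the risk over the signal amplitude. Zadik (2026) uses such a comparison to prove the majorizing measure theorem. A recent preprint (arXiv:2612.49174) shows that the integrated risk of a transport estimator, which on an orbit is least squares, is less than twice that of the posterior mean. Integrated bounds leave open the ratio at a given sample size, and Theorem 1 determines its worst case. The two pictures are consistent, since by Proposition 2 a large ratio can occur only where the optimal learning curve falls steeply.

Our construction borrows from coding theory. The distinction between word-optimal and bit-optimal decoding is classical (Bahl et al., 1974). The last two blocks of (2) follow the construction of Plotkin (1960), and the replacement of $\Lambda_i$ by $2W_i$ is the familiar max-log approximation (Robertson et al., 1995). The first two steps in the proof of Proposition 1 are the standard random coding and strong converse arguments (Shannon, 1957; Wolfowitz, 1957). The new point is to confine the approximation to about $\sqrt{m\log m}$ positions, which adds little to the optimal risk and still defeats least squares.

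We have treated only isotropic Gaussian noise, our hard orbit depends on the sample size, and the leading constant in Theorem 1 remains open. It would also be interesting to know whether the same price appears in linear regression with a random design.
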